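# Two Slices, Two Logarithms: Sharp Stability of Double Sliced Wasserstein Metrics for Text

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOL score compares two corpora by the double sliced Wasserstein distance between their distributions of token clouds. It replaces the nested Wasserstein distance and, for an injective encoder, vanishes only on equal corpora. We ask what a small positive score guarantees.

For the RBF Gaussian process used in SOL and any fixed number $n\ge2$ of documents, a score $\delta$ bounds the nested distance by a multiple of $1/\log\log(1/\delta)$. This order is optimal. Moreover, two corpora of $n$ documents can be a constant distance apart and have score $\exp(-n^{c})$. Replacing the RBF kernel by the exponential kernel removes exactly one logarithm from both statements. The lower bounds rest on a flexibility theorem for the smooth quantile features of the projections of a planar measure.

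## 1 Introduction

Sample-based scores are used to decide whether a language model reproduces its data. In SOL (Kornhardt et al., 2026), a document becomes the cloud of its hidden states, and a corpus becomes a measure over clouds. The natural distance between such objects is the Wasserstein-over-Wasserstein (WoW) distance. Because of its cost, SOL uses the double sliced distance of Piening & Beinert (2026) instead. The first slice projects every cloud onto a line. The second tests the resulting quantile function against a Gaussian process.

The substitution is supported by the fact that the score separates finite corpora. A measured score, however, is not zero. This leads to our question:

*If two corpora of $n$ documents have score at most $\delta$, how large can their WoW distance be?*

For the ordinary sliced Wasserstein distance, the corresponding answer is a power of $\delta$. For SOL, each slice costs a logarithm, and the two losses compose.

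| Kernel of the second slice | Largest WoW distance at score $\delta$, for fixed $n\ge2$ | Score that certifies a fixed small accuracy, as $n\to\infty$ |
|---|---|---|
| RBF (used in SOL) | $\asymp 1/\log\log(1/\delta)$ | $\exp(-n^{\Theta(1)})$ |
| Exponential | $\asymp 1/\log(1/\delta)$ | $n^{-\Theta(1)}$ |

**Contributions.**

1. We bound the WoW distance by the double sliced distance, uniformly in the document length. Only one of the two distributions has to be finitely supported (Theorem 1(i)).
2. We show that the dependence on $\delta$ is optimal already for two documents, and that the bound must degenerate as the corpus grows (Theorem 1(ii), (iii)).
3. We prove that the quantile features seen by the RBF process can be perturbed direction by direction, without the higher consistency conditions that projections obey (Proposition 3).

## 2 Preliminaries

Let $d\ge2$. After rescaling, the hidden states lie in the closed unit ball $B\subset\mathbb R^d$. A *cloud* is a measure $\mu\in\mathcal P(B)$, and a *meta-measure* is an element of $\mathcal P(\mathcal P(B))$. A *corpus of size $n$* is a meta-measure $\frac1n\sum_{i=1}^n\delta_{\mu_i}$ whose clouds are uniform empirical measures.

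**Transport distances.** We write $\mathrm W$ and $\mathrm W_1$ for the Wasserstein distances of orders 2 and 1. The WoW distance $\mathbf W$ is the Wasserstein distance of order 2 over $(\mathcal P(B),\mathrm W)$. For a continuous pseudometric $D$ on clouds, $\mathbf T_D$ denotes the optimal transport cost with ground cost $D$. It is again a pseudometric. We set $\mathbf W_1:=\mathbf T_{\mathrm W_1}\le\mathbf W$.

**Double slicing.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $Q_{\xi,\mu}$ be the quantile function of the projection of $\mu$ along $\xi$, and put $M_{\xi,g}(\mu):=\langle Q_{\xi,\mu},g\rangle_{L_2([0,1])}$. For the law $\gamma$ of a centered Gaussian process on $[0,1]$,
$$
\mathrm{DSW}^2(\boldsymbol\mu,\boldsymbol\nu):=\iint \mathrm W^2\big((M_{\xi,g})_\#\boldsymbol\mu,(M_{\xi,g})_\#\boldsymbol\nu\big)\,d\gamma(g)\,d\sigma(\xi).
$$
SOL is $\sqrt d\,\mathrm{DSW}$, applied to the token clouds.

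**Kernels.** We consider two covariances with length scale $\lambda>0$. The table lists their spectral densities $S$ and a quantity $\Lambda=\Lambda(\delta)$ that lets us treat them together.

| | Covariance | $S(u)$ | $\Lambda$ |
|---|---|---|---|
| RBF | $e^{-(s-t)^2/(2\lambda^2)}$ | $\frac{\lambda}{\sqrt{2\pi}}e^{-\lambda^2u^2/2}$ | $\log(1/\delta)$ |
| Exponential | $e^{-\lvert s-t\rvert/\lambda}$ | $\frac{\lambda}{\pi(1+\lambda^2u^2)}$ | $1/\delta$ |

With $\hat h(u):=\int_0^1h(s)e^{-ius}ds$, we have
$$
\|h\|_\gamma^2:=\int\langle h,g\rangle^2d\gamma(g)=\int_{\mathbb R}|\hat h(u)|^2S(u)\,du\le\|h\|_{L_1}^2. \tag{1}
$$
In particular, $\mathrm{DSW}\le\mathbf W$. Throughout, $c,C>0$ depend at most on $d$ and $\lambda$ and may change from line to line.

## 3 Current Comparison Results for Sliced Distances

### 3.1 Measures on Euclidean Space

On a ball, the sliced Wasserstein distance controls the Wasserstein distance with a Hölder modulus (Bonnotte, 2013). The optimal exponent was found by Carlier et al. (2025) for order 1 and by Zighem (2026) for all finite orders. If an open set of directions is missing but a set of positive measure is observed, the sharp modulus is $1/\log(1/\delta)$ (Cholaquidis, 2026). These results concern a single pair of measures.

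### 3.2 Meta-Measures

Piening & Beinert (2026) prove that DSW is a metric on empirical meta-measures. They also show that it has the same convergent sequences as $\mathbf W$ when both the number of clouds and the number of points per cloud are fixed. Their argument uses compactness and gives no rate. Kornhardt et al. (2026) bound the errors from sampling and discretization. These bounds compare the estimator with DSW, but not DSW with $\mathbf W$. We are not aware of an earlier quantitative bound on $\mathbf W$ in terms of DSW.

## 4 Stability of SOL

### 4.1 The Modulus of Stability

Define
$$
\omega_n(\delta):=\sup\{\mathbf W(\boldsymbol\mu,\boldsymbol\nu):\ \boldsymbol\mu,\boldsymbol\nu\text{ corpora of size }n,\ \mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le\delta\}.
$$

**Theorem 1.** *For either kernel, there are $c,C,\delta_0>0$, depending only on $d$ and $\lambda$, such that the following holds for all $n\ge2$ and $0<\delta<\delta_0$.*

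(i) *If $\boldsymbol\mu$ is a meta-measure with at most $n$ atoms, $\boldsymbol\nu$ is any meta-measure, and $\mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le\delta$, then*
$$\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\le C\,\frac{\log n}{\log\Lambda}.$$

(ii) $\omega_n(\delta)\ge c/\log\Lambda$.

(iii) *If $n\ge\Lambda^C$, then $\omega_n(\delta)\ge c$.*

The three parts are proved in Appendices A.1, A.4 and A.5. The next statement follows by substitution.

**Corollary 2.** *For the RBF kernel and every fixed $n\ge2$,*
$$\omega_n(\delta)\asymp\frac1{\log\log(1/\delta)}\qquad(\delta\to0).$$
*For fixed small $\eta>0$ and large $n$, the threshold $\delta_n(\eta):=\sup\{\delta:\omega_n(\delta)\le\eta\}$ satisfies*
$$\exp(-n^{C/\eta})\le\delta_n(\eta)\le\exp(-n^{c}).$$
*For the exponential kernel, the corresponding statements are $\omega_n(\delta)\asymp1/\log(1/\delta)$ and $n^{-C/\eta}\le\delta_n(\eta)\le n^{-c}$.*

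The restriction $n\ge2$ is necessary. For one document, Lemma A.1 and Bonnotte's inequality give $\omega_1(\delta)\le C\Lambda^{-c}$.

### 4.2 The First Slice Hides Correlations

Suppose that two features $a,a'$ of a cloud are visible from disjoint sets of directions. One corpus adds $\pm(a+a')$ to a base cloud, and the other adds $\pm(a-a')$. Then no single direction distinguishes the corpora. Bounded clouds cannot have exactly such features. However, features of size $1/m$ can have this property up to an error $e^{-cm}$, and this accounts for one logarithm.

We build such clouds on the sphere. Let $\sigma_2$ be the uniform probability measure on $\mathbb S^2$. For a probability density $f$ with respect to $\sigma_2$, let $\mu_f$ be the law of the first two coordinates, viewed as a cloud in $\mathbb R^2\subset\mathbb R^d$. Put $\xi_\theta:=(\cos\theta,\sin\theta,0)$. The projection of $\mu_f$ at angle $\theta$ has the distribution function
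$$
\mathcal Rf(\theta,t):=\int_{\langle\xi_\theta,x\rangle\le t}f\,d\sigma_2,\qquad t\in[-1,1].
$$
We use the same notation for signed $f$.

### 4.3 The Second Slice Hides the Remaining Error

It remains to make the error $e^{-cm}$ exponentially smaller once more. One cannot simply cut it out of the projections, since their $k$-th moments must be trigonometric polynomials of degree at most $k$ in $\theta$.

The RBF process sees a different family of moments. Up to an error $Ce^{-N}$, it depends on a distribution function $F$ on $[-1,1]$, with quantile function $Q$, only through
$$
j\int_0^1Q(s)s^{j-1}ds=1-\int_{-1}^1F(t)^j\,dt,\qquad 1\le j\le N. \tag{2}
$$
Both sides equal the expected maximum of $j$ independent samples. We show that these features are locally free, apart from the mean and the symmetry between opposite directions.

A *profile of degree $N$* is a real function on $\mathbb R\times[-1,1]$ that is a trigonometric polynomial in $\theta$ and a polynomial in $t$, both of degree at most $N$. We call $(f,E)$ *$N$-admissible* if $f\ge\frac12$ is a polynomial probability density on $\mathbb S^2$ of degree less than $N$, and $E$ is a profile of degree $N$ with
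$$
E(\theta+\pi,-t)=-E(\theta,t),\qquad\int_{-1}^1E(\theta,t)\,dt=0,\qquad\|E\|_\infty\le N^{-600}.
$$

**Proposition 3.** *For every sufficiently large $N$ there is a function $\rho_N(t)$ with $|\rho_N|\le1/N$ and the following property. For each $N$-admissible pair $(f,E)$, there is a probability density $\tilde f$ with $\|\tilde f-f\|_\infty\le1/N$ and*
$$
\left|\int_{-1}^1(\mathcal R\tilde f)^j\,dt-\int_{-1}^1(\mathcal Rf+E+\rho_N)^j\,dt\right|\le e^{-N}\qquad\text{for all }\theta\text{ and }1\le j\le N.
$$

The proof is given in Appendix A.3. It adds a fast oscillation in $t$ with a slowly varying amplitude. The oscillation is orthogonal to polynomials of low degree, so it can be lifted to the plane. Its square has nonzero mean, which moves the features (2).

### 4.4 Scope

The lower bounds are worst cases over encoders and document lengths. Documents with $O(\delta^{-4})$ tokens suffice. If each document receives its own first token and the points are perturbed to be distinct, then the clouds arise from an injective map on prefixes. We do not claim that a particular trained transformer produces them. The constants are not optimized, and all statements concern the exact distance.

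## 5 Conclusion

For every fixed corpus size $n\ge2$, the worst-case guarantee of a SOL score $\delta$ has exact order $1/\log\log(1/\delta)$. One logarithm arises because documents may be matched differently in different directions. The other arises from the smoothness of the RBF process, and it disappears with the exponential kernel. This change affects only the covariance matrix from which the second slices are drawn.

The joint dependence on $n$ and $\delta$ is not fully determined. When $n$ grows but stays below $\Lambda^C$, our upper and lower bounds differ by a factor $\log n$.

## A Proofs

Throughout, $\delta$ is sufficiently small and $N$ is sufficiently large.

### A.1 The Upper Bound

Let $\boldsymbol\mu$ be supported on $\mu_1,\dots,\mu_n$, and let $\mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le\delta$. We undo the two slices in turn. Set
$$
\mathrm W_\xi(\mu,\nu):=\|Q_{\xi,\mu}-Q_{\xi,\nu}\|_{L_2},\qquad \varepsilon:=\int\mathbf T_{\mathrm W_\xi}(\boldsymbol\mu,\boldsymbol\nu)\,d\sigma(\xi).
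$$

**Lemma A.1.** *For $n\ge1$, we have $\varepsilon\le C\sqrt n\,\Lambda^{-1/6}$.*

**Proof.** *Variance of a slice.* Let $h$ be a difference of two quantile functions with values in $[-1,1]$. Extended by zero, $h$ has total variation at most 8, so $|\hat h(u)|\le8/|u|$. Plancherel's identity and (1) give
$$
2\pi\|h\|_{L_2}^2\le\frac{\|h\|_\gamma^2}{S(T)}+\frac{128}T\qquad(T>0).
$$
Let $0<t\le1$ and choose $T=128/(\pi t^2)$. Then $\|h\|_{L_2}\ge t$ implies
$$
\|h\|_\gamma\ge\kappa(t):=\big(\pi t^2S(T)\big)^{1/2}.
$$
We have $\kappa(t)\ge\exp(-Ct^{-4})$ for the RBF kernel and $\kappa(t)\ge ct^3$ for the exponential kernel. In both cases, $t:=C\Lambda^{-1/6}$ gives $\kappa(t)\ge\sqrt\delta$.

*Coupling.* Fix $(\xi,g)$, and let $w(\xi,g)$ be the Wasserstein distance between the two sliced meta-measures. Lift an optimal coupling to a coupling of $\boldsymbol\mu$ and $\boldsymbol\nu$. For $\tau>0$, the pairs whose slices differ by more than $\tau$ have mass at most $w(\xi,g)/\tau$. Since $\mathrm W_\xi\le2$,
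$$
\mathbf T_{\mathrm W_\xi}(\boldsymbol\mu,\boldsymbol\nu)\le t+\frac{2w(\xi,g)}\tau+2\sum_{i=1}^n\boldsymbol\nu\big\{\nu:\mathrm W_\xi(\mu_i,\nu)>t,\ |M_{\xi,g}(\mu_i)-M_{\xi,g}(\nu)|\le\tau\big\}.
$$
If $\mathrm W_\xi(\mu_i,\nu)>t$, the difference of the slices is a centered Gaussian variable in $g$ with standard deviation at least $\kappa(t)$. It lies in $[-\tau,\tau]$ with probability at most $\tau/\kappa(t)$. Integrating over $(\xi,g)$ and optimizing $\tau$ yields
$$
\varepsilon\le t+4\sqrt{n\delta/\kappa(t)}\le t+4\sqrt n\,\delta^{1/4}.
$$
Since $\delta\le1/\Lambda$, the assertion follows. ∎

For an integer $m\ge1$, define
$$
D_\xi(\mu,\nu):=\max_{1\le k\le m}\Big|\int\langle\xi,x\rangle^k\,d(\mu-\nu)(x)\Big|,\qquad D:=\sup_\xi D_\xi.
$$

**Lemma A.2.** *With $\Gamma:=(8dn^2)^m$, we have $\mathbf T_D(\boldsymbol\mu,\boldsymbol\nu)\le6\Gamma^2m\,\varepsilon$.*

**Proof.** *Most directions separate a given pair.* We use the inequality of Brudnyi & Ganzburg (1973): a real polynomial $p$ of degree at most $k$ satisfies
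$$\sup_B|p|\le\big(4d|B|/|A|\big)^k\sup_A|p|$$
for every measurable $A\subset B$ of positive volume. Apply it to the homogeneous polynomial $\xi\mapsto\int\langle\xi,x\rangle^kd(\mu-\nu)$ that realizes $D(\mu,\nu)$, with $A$ the cone over the set of directions below. This gives
$$
\sigma\{\xi:\Gamma D_\xi(\mu,\nu)<D(\mu,\nu)\}\le\frac1{2n^2}. \tag{3}
$$

*Reduction to a common support.* Put $\varepsilon':=\int\mathbf T_{D_\xi}(\boldsymbol\mu,\boldsymbol\nu)\,d\sigma$. Since $D_\xi\le m\mathrm W_\xi$, we have $\varepsilon'\le m\varepsilon$. By (3) and a union bound, every cloud $\nu$ satisfies
$$\min_iD(\mu_i,\nu)\le2\Gamma\int\min_iD_\xi(\mu_i,\nu)\,d\sigma(\xi).$$
Let $\boldsymbol\nu'$ be obtained from $\boldsymbol\nu$ by moving each cloud to a $D$-nearest $\mu_i$. Integration against $\boldsymbol\nu$ gives $\mathbf T_D(\boldsymbol\nu,\boldsymbol\nu')\le2\Gamma\varepsilon'$.

*Choice of one direction.* By (3), the directions with $D\le\Gamma D_\xi$ on all pairs $(\mu_i,\mu_j)$ have measure at least $3/4$. By Markov's inequality, one of them also satisfies $\mathbf T_{D_\xi}(\boldsymbol\mu,\boldsymbol\nu)\le2\varepsilon'$. For this direction,
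$$
\mathbf T_D(\boldsymbol\mu,\boldsymbol\nu')\le\Gamma\,\mathbf T_{D_\xi}(\boldsymbol\mu,\boldsymbol\nu')\le\Gamma(2\varepsilon'+2\Gamma\varepsilon').
$$
The triangle inequality finishes the proof. ∎

**Lemma A.3.** *All clouds satisfy $\mathrm W^2(\mu,\nu)\le Cm^{-2}+C^mD(\mu,\nu)$.*

**Proof.** We may assume $m\ge d$. Put $k:=\lfloor m/d\rfloor$. Jackson's kernel provides an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $k$ and has second moment at most $C/k^2$. Let $U_1,\dots,U_d$ be independent with this density. For $X\sim\mu$, let $\tilde\mu$ be the law of $(\cos(\arccos X_j+U_j))_{j\le d}$, and define $\tilde\nu$ likewise. Both measures move by at most $C/m$ in $\mathrm W$.

With respect to the product arcsine law, $\tilde\mu$ has density
$$\sum_{\alpha\in\{0,\dots,k\}^d}c_\alpha\Big(\int T_\alpha\,d\mu\Big)T_\alpha .$$
Here $T_\alpha$ are the tensor Chebyshev polynomials, and the numbers $|c_\alpha|\le2^d$ do not depend on $\mu$. The absolute values of the coefficients of $T_\alpha$ sum to at most $3^m$. By polarization, $|\int x^\beta d(\mu-\nu)|\le e^mD(\mu,\nu)$ for $|\beta|\le m$. Hence $\tilde\mu$ and $\tilde\nu$ differ by at most $C^mD(\mu,\nu)$ in total variation. Both are supported in $[-1,1]^d$, so $\mathrm W^2(\tilde\mu,\tilde\nu)\le C^mD(\mu,\nu)$. ∎

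**Proof of Theorem 1(i).** For $n\ge2$ and $m\ge1$, the three lemmas give
$$\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)\le Cm^{-2}+n^{C_1m}\Lambda^{-1/6}$$
with $C_1=C_1(d,\lambda)$. Choose $m=\lfloor\log\Lambda/(12C_1\log n)\rfloor$. If $m\ge1$, the second term is at most $\Lambda^{-1/12}\le C(\log\Lambda)^{-2}$. If $m=0$, the assertion follows from $\mathbf W\le2$. ∎

### A.2 Planar Clouds and Their Projections

Let $P_k$ be the Legendre polynomial with $P_k(1)=1$, so that $|P_k|\le1$ on $[-1,1]$. For a spherical harmonic $Y$ of degree $k$, the Funk–Hecke formula gives
$$
\mathcal RY(\theta,t)=\tfrac12\,Y(\xi_\theta)\int_{-1}^tP_k(s)\,ds. \tag{4}
$$

**Lemma A.4.** *Let $y$ be a real trigonometric polynomial of degree at most $k$ with $y(\theta+\pi)=(-1)^ky(\theta)$. There is a real spherical harmonic $Y_k[y]$ of degree $k$, linear in $y$, such that $Y_k[y](\xi_\theta)=y(\theta)$ and $\|Y_k[y]\|_\infty\le(k+1)^3\|y\|_\infty$.*

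**Proof.** We have $P_k(\cos\theta)=\sum_{j=0}^kc_jc_{k-j}e^{i(k-2j)\theta}$, where $c_j=4^{-j}\binom{2j}j\ge\frac1{j+1}$. Obtain $\tilde y$ by dividing the Fourier coefficient of $y$ at frequency $k-2j$ by $c_jc_{k-j}$. Then $\|\tilde y\|_\infty\le(k+1)^3\|y\|_\infty$, and we may take
$$Y_k[y](x):=\frac1{2\pi}\int_0^{2\pi}P_k(\langle\xi_\varphi,x\rangle)\,\tilde y(\varphi)\,d\varphi.\qquad∎$$

**Lemma A.5.** *Let $\boldsymbol\mu,\boldsymbol\nu$ be uniform on two lists of $n$ planar clouds. Suppose that for each $\theta$ the lists are paired, in a way that may depend on $\theta$. Write $F_1,F_2$ for the projected distribution functions of a pair.*

(a) *If always $\|F_1-F_2\|_\infty\le\eta$, then $\mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le2\eta$ for either kernel.*

(b) *If always $|\int_{-1}^1(F_1^j-F_2^j)\,dt|\le\eta$ for $1\le j\le N$, then $\mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le C(\eta+e^{-N})$ for the RBF kernel.*

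**Proof.** Projecting a planar cloud along $\xi\in\mathbb S^{d-1}$ amounts to a planar projection followed by scaling with a factor in $[0,1]$. Using the pairing as a coupling, it therefore suffices to bound $\|h\|_\gamma$, where $h$ is the difference of the two quantile functions.

Part (a) follows from (1) and $\|h\|_{L_1}=\|F_1-F_2\|_{L_1}$. For (b), identity (2) and Taylor's formula give
$$
|\hat h(u)|\le\eta e^{|u|}+\frac{2|u|^N}{N!}\le(\eta+2e^{-N})\,e^{e|u|}.
$$
The last factor is square integrable against the Gaussian density $S$. ∎

### A.3 Prescribing the Smooth Features

We use the classical polynomial inequalities of Markov, Bernstein and Nikolskii. We also use Laplace's formula with uniform remainder (Szegő, 1975, §8.21):
$$
P_K(\cos\varphi)=\Big(\frac2{\pi K\sin\varphi}\Big)^{1/2}\cos\Big(\big(K+\tfrac12\big)\varphi-\tfrac\pi4\Big)+O\big((K\sin\varphi)^{-3/2}\big),\qquad 0<\varphi<\pi. \tag{5}
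$$

**Proof of Proposition 3.** *The oscillation.* Let $K$ be the odd number in $\{N^{22},N^{22}+1\}$, and put
$$
r(t):=(1-t^2)P_K(t),\qquad b:=K^{-7},\qquad\rho_N:=br.
$$
The function $r$ is odd, $|r|\le1$, and $\int r^2\le1/K$. It is orthogonal to all polynomials of degree at most $K-3$.

Let $I\subset[-1,1]$ be an interval with $|I|\ge C/K$. On its middle half we have $1-t^2\ge|I|/4$, and by (5) the integral of $P_K^2$ over this half is at least $c|I|/K$. Hence
$$
\int_Ir^2\,dt\ge c|I|^3/K. \tag{6}
$$

*The equation.* Write $F:=\mathcal Rf$. By (4), $F$ is a profile of degree $N$. Let $\mathcal H$ be the space of complex polynomials of degree at most $N-2$, with the norm of $L_2([0,1])$. For $U\in\mathcal H$, define $G_U$ by $G_U''=U$ and $G_U(0)=G_U'(0)=0$.

Let $\Omega\subset\mathbb C$ be the $N^{-2}$-neighborhood of $[0,1]$. By Markov's inequality and Taylor expansion, a polynomial of degree at most $N$ is bounded on $\Omega$ by $e^2$ times its maximum modulus on $[0,1]$. Together with Nikolskii's inequality, this gives
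$$
|G_U'|+|U|+|U'|\le CN^3\|U\|\quad\text{on }\Omega. \tag{7}
$$
We allow complex $\theta$ in the strip $|\operatorname{Im}\theta|\le N^{-20}$. There, Bernstein's inequality gives
$$
|F(\theta,t)-F(\operatorname{Re}\theta,t)|\le CN^{-19},\qquad|E(\theta,t)|\le CN^{-600}. \tag{8}
$$
For $H\in\mathcal H$ with $\|H\|\le b^2$, define $\Phi_\theta(H)\in\mathcal H^*$ by
$$
\Phi_\theta(H)[U]:=\int_{-1}^1\Big[G_U\big(F+r\,(b+H(F))\big)-G_U(F+E+br)\Big]dt.
$$
By (7) and (8), we have $|H(F)|\le b$, and all arguments lie in $\Omega$. We will solve $\Phi_\theta(H)=0$.

*The linear part.* Define $A_\theta:\mathcal H\to\mathcal H^*$ by
$$(A_\theta V)[U]:=\int_{-1}^1V(F)\,U(F)\,r^2\,dt.$$
By Markov's inequality, $|V|\ge\|V\|/2$ on a subinterval of $[0,1]$ of length $1/(4N^2)$. For real $\theta$, the function $F(\theta,\cdot)$ increases from 0 to 1 with slope at most $N^2$. The preimage of this subinterval is thus an interval of length at least $1/(4N^4)$. Writing $\overline V$ for the polynomial with conjugate coefficients, we obtain from (6)
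$$(A_\theta V)[\overline V]\ge cN^{-12}K^{-1}\|V\|^2.$$
For complex $\theta$, the estimates (7), (8) and $\int r^2\le1/K$ give $\|A_\theta-A_{\operatorname{Re}\theta}\|\le CN^{-13}K^{-1}$. Hence $A_\theta$ is invertible throughout the strip, and
$$\|A_\theta^{-1}\|\le CN^{12}K\le K^2.$$

*Contraction.* The derivative of $\Phi_\theta$ at $H$ in the direction $V$ is the functional
$$U\mapsto\int_{-1}^1G_U'\big(F+r(b+H(F))\big)\,r\,V(F)\,dt.$$
By (7) and Taylor's formula,
$$G_U'\big(F+r(b+H(F))\big)=G_U'(F)+b\,r\,U(F)+O(N^6b^2\|U\|).$$
The first term contributes zero, because $G_U'(F)V(F)$ has degree at most $2N^2$ in $t$. Therefore $\|\Phi_\theta'(H)-bA_\theta\|\le CN^9b^2$. Moreover, $\|\Phi_\theta(0)\|\le CN^{-597}$.

Consequently, the map
$$H\mapsto H-(bA_\theta)^{-1}\Phi_\theta(H)$$
has Lipschitz constant at most $CN^9K^2b\le\frac12$ on the ball $\|H\|\le b^2$. Its value at zero has norm at most $CK^9N^{-597}\le b^2/2$. So $\Phi_\theta$ has a unique zero $H_\theta$ in this ball. The iterates starting from zero converge uniformly in $\theta$. Hence $H_\theta$ is holomorphic in the open strip, $2\pi$-periodic, and real for real $\theta$.

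Set $w(\theta,t):=r(t)\big(b+H_\theta(F(\theta,t))\big)$. Then $|w|\le2b$ on the strip, and
$$
\int_{-1}^1G(F+w)\,dt=\int_{-1}^1G(F+E+\rho_N)\,dt\qquad\text{for all polynomials }G\text{ of degree}\le N. \tag{9}
$$
For $G=G_U$, this is the equation just solved. For affine $G$, it follows from $\int rH_\theta(F)\,dt=\int E\,dt=0$.

*Symmetry.* For real $\theta$ we have $F(\theta+\pi,-t)=1-F(\theta,t)$. Apply (9) to $G(1-\cdot)$, using the symmetry of $E$ and the oddness of $r$. This shows that $H_\theta(1-\cdot)$ is a zero of $\Phi_{\theta+\pi}$. It has the same norm as $H_\theta$, so it equals $H_{\theta+\pi}$. Thus
$$w(\theta+\pi,-t)=-w(\theta,t).$$

*Truncation.* Let $\tilde w$ be the part of the Fourier series of $w$ in $\theta$ with frequencies of modulus at most $K/2$. By holomorphy, the coefficient at frequency $l$ is bounded by $2b\exp(-|l|N^{-20})$. For real $\theta$, therefore,
$$
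|w-\tilde w|\le CbN^{20}e^{-N^2/2}\le e^{-N^2/2}. \tag{10}
$$
As a polynomial in $t$, the function $w$ has degree at most $2K$, vanishes at $\pm1$, and is orthogonal to polynomials of degree at most $K/2$. These properties and the symmetry pass to $\tilde w$.

*Lifting.* Expand $2\partial_t\tilde w=\sum_ky_k(\theta)P_k(t)$. Integration by parts gives
$$y_k=-(2k+1)\int_{-1}^1\tilde w\,P_k'\,dt.$$
Hence $y_k=0$ unless $K/2<k\le2K$. Since $\int|P_k'|\le2k$, we also have $\|y_k\|_\infty\le CK^2b$. Each $y_k$ has degree at most $K/2$ and satisfies $y_k(\theta+\pi)=(-1)^ky_k(\theta)$. Thus Lemma A.4 applies, and we set
$$\tilde f:=f+\sum_{K/2<k\le2K}Y_k[y_k].$$
The sum has mean zero and is bounded by $CK^6b\le1/N$, so $\tilde f$ is a probability density. By (4), $\mathcal R\tilde f=F+\tilde w$. The assertion follows from (9) with $G(z)=z^j$ and (10), because $CNe^{-N^2/2}\le e^{-N}$. ∎

We use the proposition in the following form.

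**Lemma A.6.** *Consider two lists of $n$ pairs $(f,E)$, all $N$-admissible. Suppose that for each $\theta$ the lists can be paired so that the functions $(\mathcal Rf+E)(\theta,\cdot)$ of paired entries differ by at most $\eta$. Then each cloud $\mu_f$ can be moved by at most $1/N$ in $\mathrm W_1$ so that the resulting uniform meta-measures satisfy $\mathrm{DSW}\le C(N\eta+e^{-N})$ for the RBF kernel.*

**Proof.** Replace $f$ by $\tilde f$. The function $\rho_N$ is common to all entries, and $|\mathcal Rf+E+\rho_N|\le1+2/N$. On this range, $z\mapsto z^j$ is $e^2N$-Lipschitz for $j\le N$. Now apply Lemma A.5(b). ∎

### A.4 Two Documents

For both lower bounds, it suffices to construct lists of arbitrary planar clouds with $\mathrm{DSW}\le\delta/2$. Indeed, rounding positions and weights approximates each cloud within $\delta/4$ in $\mathrm W$ by a uniform empirical measure on $O(\delta^{-4})$ points. This changes $\mathrm{DSW}$ and $\mathbf W$ by at most $\delta/2$.

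**Proof of Theorem 1(ii).** *Reduction.* It suffices to treat $n=2$ with a lower bound on $\mathbf W_1$. For larger $n$, repeat each list $\lfloor n/2\rfloor$ times and add a common cloud if $n$ is odd. This does not increase DSW. By Kantorovich duality, it multiplies $\mathbf W_1$ by at least $2/3$.

*The four clouds.* For even $m\ge2$, define on $\mathbb S^2$
$$
a:=\operatorname{Re}(x_1+ix_3)^m,\quad a':=\operatorname{Re}(x_2+ix_3)^m,\quad v:=(1-x_2^2)^{m/2},\quad v':=(1-x_1^2)^{m/2}.
$$
Then $a,a'$ are spherical harmonics of degree $m$, with $|a|\le v$ and $|a'|\le v'$. Let $Z:=\int v\,d\sigma_2\asymp m^{-1/2}$. For signs $s,s'$, the function
$$
f_{ss'}:=\frac12+\frac{v+v'+sa+s'a'}{4Z}\ge\frac12
$$
is a probability density. Let $\boldsymbol\mu$ consist of the two clouds with $s=s'$, and let $\boldsymbol\nu$ consist of the two with $s=-s'$.

*Separation.* Any cloud of $\boldsymbol\mu$ and any cloud of $\boldsymbol\nu$ differ in exactly one sign. By symmetry, let it be $s$. The function $x_3^2a$ is even in $x_3$, so it defines a function of $(x_1,x_2)$ on the unit disc. By the chain rule, its Lipschitz constant there is at most $2m+2$. Its integrals against the two clouds differ by
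$$
\frac1{2Z}\int x_3^2a^2\,d\sigma_2=\frac1{16Z}\int_{-1}^1(1-z^2)^{m+1}dz\ge c.
$$
Hence $\mathbf W_1(\boldsymbol\mu,\boldsymbol\nu)\ge c/m$.

*Exponential kernel.* By (4),
$$
\mathcal Rf_{ss'}=F_0+(s\cos^m\theta+s'\sin^m\theta)\,q(t),\qquad q:=\frac{P_{m+1}-P_{m-1}}{8Z(2m+1)}, \tag{11}
$$
where $F_0$ does not depend on the signs. The function $q$ is odd and $|q|\le C$. If $\cos^2\theta\le\frac12$, pair the clouds by flipping $s$. Otherwise pair them by flipping $s'$. Lemma A.5(a) gives $\mathrm{DSW}\le C2^{-m/2}$, so $m\asymp\log(1/\delta)$ proves the claim.

*RBF kernel.* Let $J:=\lfloor N/4\rfloor$ and $\chi(p):=\mathbb P(\operatorname{Bin}(J,p)\ge5J/8)$. This is a polynomial of degree at most $J$. Hoeffding's inequality gives
$$
\chi\le e^{-J/32}\ \text{ on }[0,\tfrac12],\qquad1-\chi\le e^{-J/32}\ \text{ on }[\tfrac34,1].
$$
Define
$$
E_{ss'}:=\Big(s\,\big(\chi(\cos^2\theta)-1\big)\cos^m\theta+s'\big(\chi(\sin^2\theta)-1\big)\sin^m\theta\Big)q(t).
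$$
Then $\|E_{ss'}\|_\infty\le C\big((3/4)^{m/2}+e^{-J/32}\big)$. For a suitable even $m\asymp\log N$, all four pairs $(f_{ss'},E_{ss'})$ are therefore $N$-admissible.

Adding $E_{ss'}$ multiplies the two signed terms in (11) by $\chi(\cos^2\theta)$ and $\chi(\sin^2\theta)$. The same pairing now has error at most $Ce^{-J/32}$. Lemma A.6 yields two meta-measures with
$$\mathrm{DSW}\le Ce^{-cN},\qquad\mathbf W_1\ge\frac cm-\frac2N\ge\frac c{\log N}.$$
Choosing $N\asymp\log(1/\delta)$ completes the proof. ∎

### A.5 Many Documents

Fix $\ell:=1801$ and $m:=6\ell$. Let $V$ be the real span of $\cos^k\theta\sin^{m-k}\theta$ for $0\le k\le m$. This is the space of $\pi$-periodic trigonometric polynomials of degree at most $m$. Put
$$\mathcal U:=\{y\in V:\|y\|_\infty\le\tfrac12(m+1)^{-3}\}.$$
For $y\in\mathcal U$, Lemma A.4 gives a density $f_y:=1+Y_m[y]\ge\frac12$ with
$$
\mathcal Rf_y(\theta,t)=\frac{1+t}2+y(\theta)q(t),\qquad q(t):=\frac12\int_{-1}^tP_m(s)\,ds. \tag{12}
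$$
Again $q$ is odd. The map $y\mapsto\mu_{f_y}$ is continuous and injective.

**Lemma A.7.** *There are distinct probability measures $\alpha,\beta$ on $\mathcal U$ under which $(y(\theta_1),\dots,y(\theta_{3\ell}))$ has the same law, for every choice of $3\ell$ angles.*

**Proof.** Identify $V$ with $\mathbb R^{m+1}$ through the basis above. Evaluation at $\theta$ corresponds to the vector $u_k=\cos^k\theta\sin^{m-k}\theta$. Its Hankel matrix $(u_{i+j})_{0\le i,j\le3\ell}$ has rank one. Hence the nonzero homogeneous polynomial $p(u):=\det(u_{i+j})$ vanishes on the span of any $3\ell$ such vectors.

Let $\psi\ne0$ be real, smooth and supported in $\mathcal U$. The function $p(\partial)\psi$ is nonzero, and its Fourier transform vanishes on all these spans. Its normalized positive and negative parts are the required measures. ∎

Let $\boldsymbol\alpha,\boldsymbol\beta$ be the images of $\alpha,\beta$ under $y\mapsto\mu_{f_y}$. By (12),
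$$\mathrm{DSW}(\boldsymbol\alpha,\boldsymbol\beta)=0,\qquad c_0:=\mathbf W_1(\boldsymbol\alpha,\boldsymbol\beta)>0.$$
By the law of large numbers, sufficiently large independent samples from $\boldsymbol\alpha$ and $\boldsymbol\beta$ have $\mathbf W_1$-distance at least $c_0/2$ with probability at least $3/4$.

**Proof of Theorem 1(iii).** *Exponential kernel.* Kornhardt et al. (2026, Appendix A.2) show that replacing two meta-measures by $n$ samples each changes DSW by at most $\sqrt8\,n^{-1/4}$ in expectation, when the clouds lie in the unit ball and $\int\|g\|_{L_2}^2d\gamma=1$. Hence some pair of samples has $\mathrm{DSW}\le2\sqrt8\,n^{-1/4}$ and $\mathbf W_1\ge c_0/2$. This proves the claim for $n\ge C\delta^{-4}$.

For the RBF kernel, this sampling error is too large. We remove it by making the two lists agree exactly on short arcs.

*Rounding.* Let $J$ be large, and partition $\mathbb R/\pi\mathbb Z$ into equal half-open arcs $I_1,\dots,I_J$, indexed cyclically. For $y\in\mathcal U$, take $\ell$ equispaced nodes in each arc and round the values of $y$ there to multiples of $J^{-\ell}$. Let $y^\flat$ be, on each arc, the interpolating polynomial of degree less than $\ell$. Then $\|y^\flat-y\|_\infty\le CJ^{-\ell}$.

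The restriction of $y^\flat$ to $I_{j-1}\cup I_j\cup I_{j+1}$ takes at most $J^C$ possible values $v$. By Lemma A.7, it has the same law under $\alpha$ and $\beta$.

Draw $\lceil n/2\rceil$ samples from each measure and round them. Let $\zeta$ be the formal integer combination of the rounded functions, with plus signs for $\alpha$ and minus signs for $\beta$. Let $\Delta_{j,v}$ be the signed number of those whose restriction to the three arcs around $I_j$ is $v$. Each $\Delta_{j,v}$ has mean zero and variance at most $n$. We can thus fix samples whose clouds are $c_0/2$ apart in $\mathbf W_1$ and which satisfy
$$\sum_{j,v}|\Delta_{j,v}|\le J^C\sqrt n.$$

*Exact balancing.* For a function $z$, define the formal sum
$$\operatorname{st}(z):=\sum_{j=1}^J\big[\,j,\ z|_{I_j\cup I_{j+1}}\big],$$
and extend $\operatorname{st}$ additively to formal combinations of functions. Put $R:=J^\ell$. For $0\le k<R$ and $0\le j\le J$, let $z^{k,j}$ equal $\frac{k+1}Rz$ on $I_1\cup\dots\cup I_j$ and $\frac kRz$ elsewhere. Telescoping gives
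$$
\operatorname{st}(z)-\operatorname{st}(0)=\sum_{k=0}^{R-1}\sum_{j=1}^J\big(\operatorname{st}(z^{k,j})-\operatorname{st}(z^{k,j-1})\big), \tag{13}
$$
where $0$ denotes the zero function. The $(k,j)$-th summand depends on $z$ only through its restriction to the three arcs around $I_j$.

For each $(j,v)$ that occurs, choose a rounded sample $z_{j,v}$ with this restriction, and set
$$
\zeta':=\zeta-\sum_{j,v}\Delta_{j,v}\sum_{k=0}^{R-1}\big([z_{j,v}^{k,j}]-[z_{j,v}^{k,j-1}]\big).
$$
Since the coefficients of $\zeta$ sum to zero, (13) gives $\operatorname{st}(\zeta')=0$.

Read the positive and negative terms of $\zeta'$ as two lists. The correction adds the same number of entries to each, at most $RJ^C\sqrt n$. This is at most $n/J$ once $n\ge J^{C_2}$, for a suitable absolute constant $C_2$. Fill both lists with zero functions up to length $n$. They now have two properties:

- On any two consecutive arcs, the lists restrict to the same multiset.
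- Each entry $z$ has a companion $y\in\mathcal U$ with $\|z-y\|_\infty\le CJ^{-\ell}$. We take $y$ for $y^\flat$, $\frac kRy$ for $(y^\flat)^{k,j}$, and zero for the zero function.

By Kantorovich duality, the uniform meta-measures on the companion clouds $\mu_{f_y}$ satisfy $\mathbf W_1\ge c_0/4-2/J$.

*Smoothing.* Let $N:=2J^3$, and let $\Psi$ be the probability density on $\mathbb R/\pi\mathbb Z$ proportional to $\cos^N\theta$. Its mass outside $|\theta|\le\pi/(2J)$ is at most $C\sqrt Ne^{-\pi^2J/4}\le e^{-2J}$. Convolution with $\Psi$ maps $\mathcal U$ into itself and converges uniformly on $\mathcal U$ to the identity as $J\to\infty$.

To an entry $z$ with companion $y$, assign
$$f:=f_{\Psi*y},\qquad E(\theta,t):=\big(\Psi*(z-y)\big)(\theta)\,q(t).$$
Since $\|E\|_\infty\le CJ^{-1801}\le N^{-600}$, this pair is $N$-admissible. Moreover,
$$\mathcal Rf+E=\frac{1+t}2+(\Psi*z)(\theta)\,q(t).$$
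For each $\theta$, the window of radius $\pi/(2J)$ around $\theta$ lies in two consecutive arcs. Pairing entries that agree on these arcs gives an error of at most $Ce^{-2J}$.

*Conclusion.* For large $J$ and all $n\ge J^{C_2}$, Lemma A.6 gives two lists of $n$ clouds with
$$\mathrm{DSW}\le e^{-J},\qquad\mathbf W_1\ge c_0/8.$$
Take $J=\lceil\log(2/\delta)\rceil$ and discretize the clouds as in Appendix A.4. ∎

**Remark.** Letting $\delta\to0$ in Theorem 1(i) shows that DSW separates a finitely supported meta-measure from every other meta-measure. The pair $\boldsymbol\alpha,\boldsymbol\beta$ shows that DSW is not a metric on all of $\mathcal P(\mathcal P(B))$.

## B Further Related Work

**Projections and tomography.** Extending moment bounds from a set of directions by the Brudnyi–Ganzburg inequality is also the method of Cholaquidis (2026), whose lower bound uses a parity construction for a single pair of measures. In our setting every direction is observed, and the loss comes from the unknown matching of documents. The device $p(\partial)\psi$ in Lemma A.7 is taken from work on Cramér–Wold uniqueness (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). The constraints on projected moments are the Helgason–Ludwig conditions, and (4) is a form of the classical polynomial diagonalization of the Radon transform (Natterer, 1986). Lemma A.3 is a standard Jackson smoothing argument.

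**Quantile features.** The quantities (2) are linearly equivalent to the L-moments of Hosking (1990). As functions of the direction, they are the support functions of expected convex hulls, whose full sequence determines the measure (Vitale, 1987). Proposition 3 quantifies how freely finitely many of them can vary. Using the square of a fast oscillation to correct a slowly varying error is an idea of Nash (1954).

**Other slicings of meta-measures.** Akbari et al. (2026) integrate random test functions directly against the clouds and obtain a metric that induces weak convergence on all of $\mathcal P(\mathcal P(B))$. By compactness, their distance has a modulus of stability independent of $n$. Theorem 1(iii) shows that DSW has none, for either kernel.
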